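# Compressing the tails of a log-concave density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-concave density can have exponential tails, in which case it satisfies no log-Sobolev inequality (LSI). Dehaene (2017) restores the inequality on each ray leaving the mode by taking the square root of the radius, but obtains none for the direction. We ask whether a single change of variable can restore it for the whole vector while leaving the bulk of the distribution in place.

We show that it can, once the radius is adapted to the density. For every isotropic log-concave density on $\mathbb R^d$, we construct an invertible contraction which fixes a convex set of mass $0.99$ and after which the LSI holds with constant $O(\log d)$. This order is optimal. With the Euclidean radius, the optimal order is $\sqrt d$.

---

A random vector $Y$ satisfies the LSI with constant $\Lambda$ if, for every locally Lipschitz $v$ with $\mathbb E\,v(Y)^2=1$,

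$$\mathbb E\left[v(Y)^2\log v(Y)^2\right]\le\Lambda\,\mathbb E|\nabla v(Y)|^2 .$$

When a target density $f=e^{-\phi_f}$ has this property, the error of any approximation $g=e^{-\phi_g}$ is bounded without reference to a normalizing constant: $KL(g,f)\le\frac\Lambda4\mathbb E_g|\nabla\phi_f-\nabla\phi_g|^2$. Log-concavity alone does not give this. To analyze the Laplace approximation, Dehaene (2017) writes the standardized parameter as $z^2e$, with $e$ a unit vector, and observes that $z|e$ is strongly log-concave. Dehaene (2019) uses a cube root for the same purpose. In both articles, the direction $e$ is left to a separate, perturbative argument.

Bounds of known order for the whole vector require light tails, or remove the tails. For an isotropic log-concave density, Lee and Vempala (2024) bound $\Lambda$ by a multiple of the diameter of the support. OpenAI (2026) bounds it by a multiple of the squared subgaussian constant of the marginals. The closest result to ours is Theorem 10.1 of the preprint [RH], which finds a convex body of large mass such that the *conditioned* law has an LSI constant of optimal order. A Gaussian approximation, however, is at infinite KL divergence from such a conditioned law. Weighted inequalities keep the tails (Cattiaux et al., 2010; Kolesnikov, 2014; Kolesnikov and Milman, 2016), but a weight need not come from a change of variable. Here we keep all of the mass and move only the tails.

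## 1 A log-Sobolev inequality for the whole vector

**Assumptions.** The density $f$ is log-concave on $\mathbb R^d$, with mean $0$ and covariance at most $I$. An affine map always achieves this. We need no smoothness. We write $X$ for a sample from $f$, $\ell=1+\log d$, and $C$ for universal constants.

**Strategy.** Let $K$ be a symmetric convex body with norm $\|\cdot\|_K$, and let $\Pi_{rK}$ be the Euclidean projection onto $rK$. For $0<\alpha<1$, our change of variable is

$$T(\theta)=(1-\alpha)\int_1^\infty \Pi_{rK}(\theta)\,r^{\alpha-2}\,dr. \tag{1}$$

If $K$ is the unit ball, $T$ keeps the direction and sends a radius $t\ge1$ to $1+(t^\alpha-1)/\alpha$, a transformation of Box and Cox (1964). Up to an affine change of the new radius, $\alpha=1/2$ and $\alpha=1/3$ are Dehaene's square and cube roots. If $K$ is a cube, $T$ takes the root of each coordinate separately.

The image of $f$ under $T$ need not be log-concave. But a projection does not see motion along its normal rays, and this lets us use the log-concavity of $f$ through $T$. The argument of Otto and Villani (2000) then reduces the LSI to a transport inequality.

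**Measuring the displacements.** The relevant cost of a displacement $z$ is

$$c_K(z)=\max_{k\in K}\left\{\langle k,z\rangle-\tfrac12|k|^2\right\}. \tag{2}$$

It is quadratic on $K$ and grows linearly outside. For a cube, it is the type of cost used by Talagrand (1996) for exponential distributions. We control it in three steps:

1. Every event contains a large piece which is, up to a small Euclidean error, a translate of $f$.
2. The translations which occur have small Gaussian width, again up to a small Euclidean error.
3. We choose $K$ so that its points have small inner products with these translations.

**Theorem 1.** *A change of variable for every log-concave density.*

There is a symmetric convex body $K$ with $\mathbb P(X\in K)\ge0.99$ such that, for every $0<\alpha\le1/2$:

- The map $T$ is a homeomorphism of $\mathbb R^d$, a contraction, and the gradient of a convex function. It is the identity on $K$.
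- The vector $T(X)$ satisfies the LSI with constant
$$\Lambda_\alpha=C\,\ell\,\min\left\{\frac1{1-2\alpha},\ \ell\right\}.$$
- For every density $g$ such that $\phi_g-\phi_f$ is locally Lipschitz on $\mathbb R^d$,
$$KL(g,f)\le\frac{\Lambda_\alpha}4\,\mathbb E_g\left[\max(1,\|\theta\|_K)^{2-2\alpha}\,|\nabla\phi_f(\theta)-\nabla\phi_g(\theta)|^2\right]. \tag{3}$$

A set which is good for conditioning need not be good for (1). If $X_1$ is exponential and $X_2$ is an independent Gaussian, conditioning on the slab $|x_1+x_2|\le10$ gives Gaussian tails. Projecting onto that slab leaves the exponential tail of $X_1-X_2$ intact.

**Computability.** We have no efficient algorithm for $K$. It can nevertheless be eliminated from (3) when $g$ is Gaussian, with mean $m_g$ and covariance at most $I$. Taking $\alpha=1/3$, the Cauchy–Schwarz inequality and the estimates on $K$ in Theorem 12 give

$$KL(g,f)\le C\ell\,(1+|m_g|/\ell)^{4/3}\left(\mathbb E_g|\nabla\phi_f-\nabla\phi_g|^4\right)^{1/2}.$$

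**Example: independent exponential tails.** The density $\prod_ie^{-2|\theta_i|}$ limits what a change of variable can do. In the table, the lower bounds on the LSI constant hold for this density, and the upper bounds hold for every $f$. Each map fixes a set of mass at least $0.99$.

| Change of variable | Lower bound | Upper bound |
|---|---|---|
| (1), any body, $\alpha>1/2$ | $\infty$ | none |
| (1), best centered ball, $\alpha\le1/2$ | $\sqrt d/C$ | $C\sqrt d$ |
| (1), best body, $\alpha=1/2$ | $\ell/C$ | $C\ell^2$ |
| (1), best body, $\alpha=1/3$ | $\ell/C$ | $C\ell$ |
| Best measurable map | $\ell/C$ | $C\ell$ |

## 2 Conclusion

Taking a root of the radius works for the radius and the direction jointly. With an adapted body and any fixed exponent below $1/2$, its worst-case LSI constant has the best order available to any map which fixes the bulk.

At the exponent $1/2$ itself, our bounds differ by a factor $\ell$, and we have not closed this gap. Computing $K$ also remains open. The proof relies on three preprints from 2026, whose statements are recalled in Section A.1.

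## References

- M. Agueh (2005). Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations* 10.
- S. Artstein-Avidan, A. Giannopoulos and V. Milman (2015). *Asymptotic Geometric Analysis, Part I*. AMS.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- G. Box and D. Cox (1964). An analysis of transformations. *J. Roy. Statist. Soc. B* 26.
- P. Cattiaux, A. Guillin and L. Wu (2010). Some remarks on weighted logarithmic Sobolev inequality. arXiv:1005.3908.
- D. Cordero-Erausquin, W. Gangbo and C. Houdré (2004). Inequalities for generalized entropy and optimal transportation. *Contemp. Math.* 353.
- G. Dehaene (2017). Computing the quality of the Laplace approximation. arXiv:1711.08911.
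- G. Dehaene (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.
- R. Eldan and J. Lehec (2013). Bounding the norm of a log-concave vector via thin-shell estimates. arXiv:1306.3696.
- B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
- A. Kolesnikov (2014). Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.* 34.
- A. Kolesnikov and E. Milman (2016). Riemannian metrics on convex sets with applications to Poincaré and log-Sobolev inequalities. *Calc. Var.* 55.
- R. Latała and J. Wojtaszczyk (2008). On the infimum convolution inequality. *Studia Math.* 189.
- Y. T. Lee and S. Vempala (2024). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.* 199.
- B. Letwin (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
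- R. McCann (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- S. Mendelson, E. Milman and G. Paouris (2019). Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Math.* 244.
- OpenAI (2026). A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- [RH] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

# Appendix: proofs and full statement

Section A constructs $K$ and ends with Theorem 12, which contains Theorem 1. Section B proves the lower bounds of the table.

## A Upper-bounding the log-Sobolev constant

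### A.1 Notation and tools

The vectors $X,X'\sim f$ and the standard Gaussian vector $G$ are independent. We write $B$ for the Euclidean unit ball, $h$ for differential entropy and $W_2$ for the quadratic Wasserstein distance. A density $g$ has mean $m_g$, and $g^\circ$ is its centered translate. A set $A$ has mass $f(A)$, and $f_A$ is $f$ conditioned on $A$. Inside $KL$ and $h$, a random vector stands for its law.

We use five results from the literature.

**(F1)** We have $\operatorname{Var}u(X)\le C\,\mathbb E|\nabla u(X)|^2$ (Bizeul et al., 2026). Consequently, $\mathbb P(u(X)\ge\mathbb Eu(X)+t)\le Ce^{-t/C}$ for $1$-Lipschitz $u$.

**(F2)** A log-concave vector $Y$ in $\mathbb R^k$ has $h(Y)\ge\frac12\log\det\operatorname{Cov}Y-Ck$. This is the slicing theorem (Klartag and Lehec, 2025).

**(F3)** A centered log-concave vector $Y$ in $\mathbb R^d$ with covariance at most $I$ satisfies $\mathbb E\|Y\|\le C_1\sqrt\ell\,\mathbb E\|G\|$ for every seminorm, with $C_1\ge1$ universal. This is Theorem 1 of Eldan and Lehec (2013), whose third-moment parameter is bounded by Letwin (2026).

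**(F4)** Let $\lambda$ be a log-concave law with a density on a Euclidean space. Suppose $\lambda(\langle v,x\rangle\ge t)\le2e^{-t^2/a^2}$ for all unit $v$ and all $t\ge0$. Then $W_2(\nu,\lambda)^2\le Ca^2KL(\nu,\lambda)$ for all $\nu$ with finite second moment. This is the transport corollary of Theorem 1.1 of OpenAI (2026), applied after centering $\lambda$.

**(F5)** Let $c$ be a smooth even cost whose Hessian lies between two positive multiples of $I$. Let $Y,Z$ have bounded, compactly supported densities, and couple them to minimize $\mathbb Ec(Y-Z)$. Then $h((1-t)Y+tZ)\ge(1-t)h(Y)+th(Z)$ for $0\le t\le1$. This is the displacement convexity of McCann (1997), for a general cost (Cordero-Erausquin et al., 2004; Agueh, 2005).

We also use Fano's inequality and classical results found in Artstein-Avidan et al. (2015) and Bakry et al. (2014). By the Gibbs inequality we mean $\mathbb E_gu\le KL(g,\rho)+\log\mathbb E_\rho e^u$.

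### A.2 Counting the reachable means

Let $\rho$ be the density of $X-X'$, and set

$$\mathcal Z_p=\{m_g: KL(g,\rho)\le p\}.$$

Such sets govern the concentration inequalities of Latała and Wojtaszczyk (2008), and their covering numbers are studied by Mendelson et al. (2019). They are symmetric and convex, and they have three elementary properties:

- $\mathcal Z_{tp}\subset t\mathcal Z_p$ for $t\ge1$, by mixing $g$ with $\rho$.
- $m_g-m_{g'}\in\mathcal Z_p$ whenever $KL(g,f)+KL(g',f)\le p$, by data processing.
- $\mathcal Z_p\subset C(\sqrt p+p)B$. This follows from the Gibbs inequality, since $\log\mathbb Ee^{\langle v,X\rangle}\le C|v|^2$ for $|v|\le1/C$.

**Lemma 2.** *Moving the mean at bounded covariance.*

Let $g$ be compactly supported, with $KL(g,\rho)<\infty$. There is a log-concave density $q$ with $m_q=m_g$, $\operatorname{Cov}q\preceq CI$ and $KL(q,\rho)\le2KL(g,\rho)$.

*Proof.* Let $z=m_g$, and let $B'$ be a ball containing the support of $g$. For $M>0$, $\xi\in\mathbb R^d$ and $\Gamma\succeq0$, define

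$$D_M(\xi,\Gamma)=-\log\int_{B'}e^{\langle\xi,x-z\rangle-\frac12\langle\Gamma(x-z),x-z\rangle}\rho(x)\,dx-\frac M2\operatorname{tr}\Gamma .$$

The point $z$ is interior to $B'\cap\operatorname{supp}\rho$. For small $\epsilon$, restricting the integral to the ball of radius $\epsilon/2$ around $z+\epsilon\xi/|\xi|$ gives $D_M\le\text{const}-\epsilon|\xi|/2-M\operatorname{tr}\Gamma/4$. So $D_M$ attains its maximum $J(M)$, at some $(\xi,\Gamma)$.

Let $q_M$ be the normalized integrand at this point. It is log-concave, and the optimality conditions read

$$m_{q_M}=z,\qquad\operatorname{Cov}q_M\preceq MI,\qquad(MI-\operatorname{Cov}q_M)\Gamma=0 .$$

They imply $KL(q_M,\rho)=J(M)$.

Let $k$ be the rank of $\Gamma$, and let $\bar q,\bar\rho$ be the marginals of $q_M,\rho$ on the range of $\Gamma$. Then $\operatorname{Cov}\bar q=MI_k$. The Brascamp–Lieb inequality bounds this covariance by the inverse of $\Gamma$ on its range, so $M\operatorname{tr}\Gamma\le k$. Therefore

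$$J(2M)\ge D_{2M}(\xi,\Gamma)\ge J(M)-k/2. \tag{4}$$

We now bound $k$, assuming $k\ge1$. Fix $0<s\le1/2$. Integrating $\bar\rho(x_0+s(x-x_0))\ge\bar\rho(x)^s\bar\rho(x_0)^{1-s}$ gives $\int\bar\rho^s\le s^{-k}(\sup\bar\rho)^{s-1}$. Also $-\log\sup\bar\rho\le h(\bar\rho)\le Ck$. Comparing $\bar q$ with the density proportional to $\bar\rho^s$, we get

$$h(\bar q)\le s\left[KL(\bar q,\bar\rho)+h(\bar q)\right]+\log\int\bar\rho^s .$$

Together with (F2), this yields

$$\tfrac k2\log M-Ck\le h(\bar q)\le2sJ(M)+2k\log(1/s)+Ck .$$

Take $s=M^{-1/8}$. For $M$ above a universal $M_0$, we obtain $k\le2M^{-1/8}J(M)$, and (4) becomes $J(2M)\ge(1-M^{-1/8})J(M)$. If $M_0$ is large enough, iteration gives $J(M_0)\le2J(2^jM_0)$ for all $j$. Finally, $J(M)\le KL(g,\rho)$ as soon as $\operatorname{Cov}g\preceq MI$, by the Gibbs inequality. We take $q=q_{M_0}$. ∎

**Lemma 3.** *Covering $\mathcal Z_p$.*

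For $p\ge1$, the set $\mathcal Z_p$ contains a Euclidean $C\sqrt{\ell p}$-net with at most $e^{12p}$ points.

*Proof.* Each $z\in\mathcal Z_p$ comes with a random vector $Y_z$ such that

$$KL(Y_z,\rho)\le4p,\qquad\mathbb E\|Y_z-z\|\le C\sqrt\ell\,\mathbb E\|G\|\ \text{ for every seminorm}. \tag{5}$$

To see this, condition the density defining $z$ on a large ball, which changes its mean and its divergence by at most $1$. Then apply Lemma 2 and (F3). The change of mean is harmless, because $\|v\|\le2\mathbb E\|G\|$ for $|v|\le1$.

Suppose that $n=\lceil e^{12p}\rceil$ points $z_i$ are at mutual distances above $\delta$. Draw $i$ uniformly and observe $Y_{z_i}$. By (5), the mutual information is at most $4p$.

The seminorm $\|x\|=\max_{i\ne j}|\langle x,z_i-z_j\rangle|/|z_i-z_j|$ has $\mathbb E\|G\|\le C\sqrt p$. If $\delta$ is a large multiple of $\sqrt{\ell p}$, then $\|Y_{z_i}-z_i\|\le\delta/2$ with probability at least $1/2$. On that event, $z_i$ is the point nearest to the observation. Fano's inequality then bounds the information below by $6p-\log2>4p$, a contradiction. A maximal $\delta$-separated set is thus the required net. ∎

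The next lemma produces a body which is good for conditioning, as in [RH]. We claim no novelty for that consequence, but we need the precise form (6).

**Lemma 4.** *A first norm.*

There is a norm with $|x|/\sqrt{\ell d}\le\|x\|_0\le|x|/\ell$ and $\mathbb E\|G\|_0\le C/\sqrt\ell$ such that

$$|z|^2\le C\ell\,(1+\|z\|_0)\,p\qquad\text{for all }p\ge0,\ z\in\mathcal Z_p. \tag{6}$$

*Proof.* For $j\ge0$, let $p_j=2^j\ell$. Let $V_j$ consist of the unit vectors along the nonzero points of the net of $\mathcal Z_{p_j}$. Define

$$\|x\|_0=\max\left\{\frac{|x|}{\sqrt{\ell d}},\ \sup_j\max_{v\in V_j}\frac{|\langle v,x\rangle|}{\sqrt{\ell p_j}}\right\}.$$

The pointwise bounds hold because $\ell\le d$. At $x=G$, the supremum exceeds $t/\sqrt\ell$ with probability at most $\sum_j2e^{(12-t^2/2)p_j}$. This gives the bound on the mean.

By the scaling property of $\mathcal Z_p$, it suffices to prove (6) when $\|z\|_0\le1$. If $p\le\ell$, use $|z|\le C(\sqrt p+p)$. Otherwise, take $p_j\in[p,2p]$ and a net point $s$ with $|z-s|\le C\sqrt{\ell p}$. If $s\neq0$, then $|s|\le\langle s/|s|,z\rangle+|z-s|\le C\sqrt{\ell p}$. ∎

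By (F3), $\mathbb E\|X\|_0\le C$. Applying (F1) to $\ell\|\cdot\|_0$, we can fix a universal $r_0\ge2$ such that

$$\mathbb P(\|X\|_0>r/2)\le\frac1{100\,r\,d^2}\qquad\text{for all }r\ge r_0. \tag{7}$$

Let $f_0$ be $f$ conditioned on $\|x\|_0\le r_0/2$. Resampling $X$ when it falls outside this set gives $W_2(f_0,f)\le C$, by (7) and $\mathbb E|X|^4\le Cd^2$.

For a unit vector $v$, suppose that $\{\|x\|_0\le r_0/2,\ \langle v,x\rangle\ge t\}$ has mass $e^{-a}$. Its barycenter lies in $\mathcal Z_a$, so (6) gives $t^2\le C\ell a$. Thus (F4) applies to $f_0$. By the dual form of the transport inequality,

$$\log\mathbb E_{f_0}e^{t(u-\mathbb E_{f_0}u)}\le C\ell t^2\qquad\text{for all 1-Lipschitz }u. \tag{8}$$

### A.3 Finding translates of $f$

Diameters in this subsection are measured with $\|\cdot\|_0$. In the first lemma, the support of $g$ may lie arbitrarily far from the origin.

**Lemma 5.** *Small pieces are almost translates.*

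Let $r\ge r_0$ and $p\ge1$. If $KL(g,f)\le p$ and the support of $g$ has diameter at most $r$, then $W_2(g^\circ,f)^2\le Cr\ell p$.

**Lemma 6.** *Every event contains a small piece.*

Every Borel set of mass $e^{-a}>0$ contains a Borel set of mass at least $e^{-C(1+a)}$ and diameter at most $C$.

*Proof of Lemma 5.* We remove the location by taking $n=\lceil rd\rceil$ copies and subtracting their average. Let $P$ be the orthogonal projection $(x_i)\mapsto(x_i-\bar x)$ on $(\mathbb R^d)^n$. Let

$$\Omega=\{x:\ \|x_i-x_j\|_0\le r\text{ for all }i,j\}.$$

This set is convex, and $f^{\otimes n}(\Omega)\ge1/2$ by (7). Let $\lambda$ be the image under $P$ of $f^{\otimes n}$ conditioned on $\Omega$. It is log-concave on the range of $P$.

Take a unit vector $v$ in that range, and suppose that $\Omega\cap\{\langle v,x\rangle\ge t\}$ has mass $e^{-a}>0$. Condition $f^{\otimes n}$ on this set. Let $z_i$ be the mean of the $i$-th marginal, and $a_i$ its divergence from $f$. Then $\sum_ia_i\le a$, $\|z_i-z_j\|_0\le r$ and $z_i-z_j\in\mathcal Z_{a_i+a_j}$. By (6),

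$$t^2\le|Pz|^2=\frac1{2n}\sum_{i,j}|z_i-z_j|^2\le Cr\ell a .$$

Hence $\lambda(\langle v,x\rangle\ge t)\le2e^{-t^2/(Cr\ell)}$, and (F4) applies to $\lambda$.

The law $g^{\otimes n}$ is carried by $\Omega$, so its image under $P$ has divergence at most $np$ from $\lambda$. This image is also that of $(g^\circ)^{\otimes n}$, under which

$$\mathbb E|x-Px|^2=\operatorname{tr}\operatorname{Cov}g\le r^2\ell d\le r\ell n .$$

Therefore $W_2((g^\circ)^{\otimes n},\lambda)^2\le Cr\ell np$. The same bound holds with $f_0$ in place of $g$. Since $W_2^2$ is additive over products, the triangle inequality gives $W_2(g^\circ,f_0^\circ)^2\le Cr\ell p$. We conclude with $W_2(f_0^\circ,f)\le W_2(f_0,f)\le C$. ∎

*Proof of Lemma 6.* Put $p=a+2$. Let $K_0$ be the unit ball of $\|\cdot\|_0$, and let $D$ be the closure of

$$K_0+\mathcal Z_p+\sqrt{\ell p}\,B .$$

By the dual Sudakov inequality, $tB$ is covered by $\exp(Ct^2(\mathbb E\|G\|_0)^2)\le\exp(Ct^2/\ell)$ translates of $K_0$. With Lemma 3, it follows that $D$ is covered by $e^{Cp}$ translates of $2K_0$.

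Choose $L$ with $f(LD)=1-e^{-p}$. We claim that $L\le C$, and may assume $L\ge r_0$. Borell's lemma gives

$$1-f(3LD)\le\frac{e^{-2p}}{1-e^{-p}}\le\frac{e^{-p}}2 .$$

The shell $3LD\setminus LD$ therefore has mass at least $e^{-p}/2$. By the covering, it contains a set $A'$ of mass at least $e^{-Cp}$ and diameter at most $12L$. The barycenter $z$ of $A'$ lies in $\mathcal Z_{Cp}\subset C\mathcal Z_p$.

Lemma 5 couples $Y\sim f_{A'}$ with $X$ so that $\mathbb E|Y-z-X|^2\le CL\ell p$. With positive probability, $X\in r_0K_0$ and $|Y-z-X|\le C\sqrt{L\ell p}$. On that event, $Y\in C\sqrt L\,D$. Since $Y\notin LD$, we get $L\le C\sqrt L$, which proves the claim.

A set of mass $e^{-a}$ has at least half of its mass in $LD$. Intersecting it with a suitable one of the $e^{Cp}$ translates of $2LK_0$ gives the required piece. ∎

### A.4 Choosing the body

By Borell's lemma, there is a universal $C_2\ge1$ such that $\mathbb P(\|G\|\ge\mathbb E\|G\|/C_2)\ge1/2$ for every seminorm. Set

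$$\sigma=80C_1C_2\sqrt\ell,\qquad V=X-X',\qquad U=V+\sigma G .$$

Write the density of $U$ as $e^{-\psi}$. The function $\psi$ is smooth and even, and $0\preceq\nabla^2\psi\preceq\sigma^{-2}I$. We measure a translation by

$$\Psi(z)=KL(U+z,U)=\mathbb E\psi(U+z)-\mathbb E\psi(U).$$

This function is even and convex, and the Gibbs inequality gives

$$|z|\le C\left(\Psi(z)+\sqrt{\ell\,\Psi(z)}\right). \tag{9}$$

**Lemma 7.** *The mean of an approximate translate.*

Every density $g$ with finite second moment satisfies $2\Psi(m_g/2)\le KL(g,f)+W_2(g^\circ,f)^2/\sigma^2$.

**Lemma 8.** *The body $K$.*

There is a symmetric convex body $K$ with $f(K/2)\ge0.99$, $\mathbb E\|G\|_K\le C/\sqrt\ell$ and $(\ell/C)B\subset K\subset CK_0\subset C\sqrt{\ell d}\,B$, such that

$$c_K(z)\le C\ell\,\Psi(z)\qquad\text{for all }z .$$

*Proof of Lemma 7.* Let $z=m_g$. Write a sample of $g$ as $X+z+\Delta$, where $\mathbb E|\Delta|^2=W_2(g^\circ,f)^2$ and $(X,\Delta)$ is independent of $(X',G)$. Data processing gives $KL(U+z+\Delta,U)\le KL(g,f)$. Entropy is invariant under translation, so

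$$\mathbb E\psi(U+z+\Delta)\le KL(g,f)+h(U+\Delta)\le KL(g,f)+\mathbb E\psi(U+\Delta).$$

We conclude by combining this with the two inequalities

$$2\psi(U+z/2)\le\psi(U+z+\Delta)+\psi(U-\Delta),$$
$$\psi(U+\Delta)+\psi(U-\Delta)\le2\psi(U)+|\Delta|^2/\sigma^2.\qquad∎$$

*Proof of Lemma 8.* Let $p\ge\ell$. The proof of Lemma 3 used only (5). That property holds on $\{\Psi\le p\}$, with $Y_z=U+z$ and with $e^{-\psi}$ in place of $\rho$. So $\{\Psi\le p\}$ contains a $C\sqrt{\ell p}$-net $S_p$ with at most $e^{12p}$ points. Put $N_p(x)=\max_{z\in S_p}|\langle z,x\rangle|$. The main step is to show that

$$\mathbb EN_p(G)\le Cp\sqrt\ell. \tag{10}$$

We first bound $N_p(\nabla\psi(U))$. For $z\in\pm S_p$, define

$$Q_z(u)=\psi(u+z)+\psi(u-z)-2\psi(u).$$

Then $\mathbb EQ_z(U)=2\Psi(z)\le2p$. We have $Q_z=Q^++Q^-$, where $Q^\pm=\psi(u\pm z)-\psi(u)\mp\langle\nabla\psi(u),z\rangle$. The bounds on $\nabla^2\psi$ imply

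$$|\nabla\psi(u\pm z)-\nabla\psi(u)|^2\le2Q^\pm/\sigma^2 .$$

Hence $|\nabla Q_z|\le2\sqrt{Q_z}/\sigma$. In other words, $\sqrt{Q_z}$ is $1/\sigma$-Lipschitz, however long $z$ is.

Condition on $\|X\|_0,\|X'\|_0\le r_0/2$, an event of probability at least $0.98$. Apply (8) to $X$ and $X'$, and Gaussian concentration to $G$. Each $\sqrt{Q_z(U)}$ then has conditional mean at most $2\sqrt p$ and universal subgaussian tails. By a union bound, $\max_zQ_z(U)\le Cp$ with unconditional probability at least $0.95$.

Next, convexity gives

$$\langle\nabla\psi(U),z\rangle\le Q_z(U)+\psi(U)-\psi(U-z),$$

and $\mathbb Ee^{\psi(U)-\psi(U-z)}=1$. Markov's inequality and a second union bound show that $N_p(\nabla\psi(U))\le Cp$ with probability at least $0.9$.

We now pass from $\nabla\psi(U)$ to $G$. Differentiating the Gaussian convolution gives $\sigma^2\nabla\psi(U)=U-\mathbb E[V|U]$, that is,

$$\sigma G=\sigma^2\nabla\psi(U)+\mathbb E[V|U]-V .$$

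Let $w=\mathbb EN_p(G)$. By Jensen's inequality and (F3), $\mathbb EN_p(\mathbb E[V|U]-V)\le4C_1\sqrt\ell\,w$. So, with probability at least $0.8$,

$$\sigma N_p(G)\le C\sigma^2p+40C_1\sqrt\ell\,w=C\sigma^2p+\frac{\sigma w}{2C_2}.$$

This event meets the event $N_p(G)\ge w/C_2$, which proves (10).

It remains to assemble the body. With $p_j=2^j\ell$, set

$$N(x)=\|x\|_0+\max_{j\ge0:\ p_j\le2d}\frac{N_{p_j}(x)}{\ell p_j}.$$

The maximum has at most $2\ell$ terms. Each is $C/\ell$-Lipschitz by (9), and has Gaussian mean at most $C/\sqrt\ell$ by (10). Gaussian concentration gives $\mathbb EN(G)\le C/\sqrt\ell$. By (F3), $\mathbb EN(X)\le C_3$ for a universal $C_3$. The body $K=\{N\le200C_3\}$ then has the stated mass and size.

Let $s_K(z)=\max_{k\in K}\langle k,z\rangle$. From (2), $c_K(z'+y)\le s_K(z')+|y|^2/2$. By construction, $s_K\le C\ell p_j$ on $S_{p_j}$. There are three cases:

- If $\Psi(z)\le\ell$, then $c_K(z)\le|z|^2/2\le C\ell\Psi(z)$ by (9).
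- If $\ell<\Psi(z)\le d$, take $p_j\in[\Psi(z),2\Psi(z)]$ and let $z'$ be the nearest point of $S_{p_j}$.
- If $\Psi(z)>d$, take $p_j\in[d,2d]$. Since $K\subset C\sqrt{\ell d}\,B$, the net gives $s_K\le C\ell d$ on $\{\Psi\le d\}$. This set contains $zd/\Psi(z)$ by convexity, so $c_K(z)\le s_K(z)\le C\ell\Psi(z)$. ∎

### A.5 Transporting an arbitrary density

For any symmetric convex body $K$ with $f(K/2)\ge0.99$, let $\mathcal T_K(g)$ be the infimum of $\mathbb Ec_K(Y-Z)$ over couplings of $Y\sim g$ and $Z\sim f_{K/2}$. This functional is convex under mixtures of $g$.

**Lemma 9.** *A transport inequality.*

The body of Lemma 8 satisfies $\mathcal T_K(g)\le C\ell\,(1+KL(g,f))$ for every density $g$.

*Proof.* From (2), $c_K(2z)\le4c_K(z)$. By convexity, it follows that $c_K(z+y)\le2c_K(z)+|y|^2$. Lemma 5 and the bound $|m_{f_{K/2}}|\le C$ give $W_2(f_{K/2},f)^2\le C\ell$.

Let $A$ have mass $e^{-a}$. Let $A'\subset A$ be the piece given by Lemma 6, with barycenter $z$. Lemma 5 gives $W_2(f_{A'}^\circ,f)^2\le C\ell(1+a)$. Lemmas 7 and 8 then give $c_K(z)\le C\ell(1+a)$. Therefore

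$$\mathcal T_K(f_{A'})\le C\ell\log(e/f(A)).$$

Remove $A'$ from $A$ and repeat. By the lower bound on the mass of each piece, the remaining mass tends to $0$. Convexity gives

$$\mathcal T_K(f_A)\le\frac{C\ell}{f(A)}\int_0^{f(A)}\log\frac es\,ds=C\ell\log\frac{e^2}{f(A)} .$$

Finally, let $g=wf$. Then $\pi(t)=f(\{w>t\})$ is a probability density on $(0,\infty)$, and $g=\int\pi(t)f_{\{w>t\}}\,dt$. Comparing $\pi$ with the density $(1+t)^{-2}$ gives

$$\int\pi\log\frac1\pi\le2\int\pi(t)\log(1+t)\,dt\le2\,\mathbb E_f[w\log(1+w)]\le2\,(1+KL(g,f)).$$

A last use of convexity completes the proof. ∎

### A.6 Passing through the change of variable

In this subsection, $K$ is any symmetric convex body, with $r_-B\subset K\subset r_+B$. For $0<\alpha\le1/2$, set

$$\kappa=\min\left\{\frac1{1-2\alpha},\ \log\frac{er_+}{r_-}\right\}.$$

**Lemma 10.** *Geometry of $T$.*

The map $T$ has the properties in the first item of Theorem 1. Its inverse is locally Lipschitz and, almost everywhere,

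$$\max(1,\|y\|_K)^{\alpha-1}I\preceq\nabla T(y)\preceq I. \tag{11}$$

Moreover, for all $x\in K/2$, $y\in\mathbb R^d$ and $0\le t\le1$,

$$|T(y+t(x-y))-T(y)|\le Ct\sqrt{\kappa\,c_K(y-x)}. \tag{12}$$

*Proof.* Each $\Pi_{rK}$ with $r\ge1$ is a contraction, is the gradient of a convex function, and fixes $K$. Their average $T$ inherits these properties. Keeping only the values of $r$ for which $rK$ contains both $y$ and $y'$, we get

$$\langle T(y)-T(y'),y-y'\rangle\ge\max(1,\|y\|_K,\|y'\|_K)^{\alpha-1}|y-y'|^2. \tag{13}$$

So $T$ is injective and, taking $y'=0$, proper. By invariance of domain, it is a homeomorphism onto $\mathbb R^d$. The bound (11) and the regularity of the inverse also follow from (13).

For (12), write $\pi_r=\Pi_{rK}(y)$, $n_r=y-\pi_r$ and $a_r=|\pi_r-x|$. We have

$$y+t(x-y)=(y-tn_r)+t(x-\pi_r),$$

and $y-tn_r$ still projects onto $\pi_r$. The left side of (12) is thus at most $t\int_1^\infty a_r\,r^{\alpha-2}dr$.

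To estimate $a_r$, consider

$$\Phi(r)=\max_{k\in rK}\left\{\langle k-x,y-x\rangle-\tfrac12|k-x|^2\right\}=\langle\pi_r-x,n_r\rangle+\tfrac12a_r^2 .$$

The unique maximizer is $\pi_r$. Writing $k=rk'$ with $k'\in K$, the envelope theorem gives $\Phi'(r)=\langle\pi_r,n_r\rangle/r=s_K(n_r)$. Since $\langle x,n_r\rangle\le s_K(n_r)/2$, we obtain $\Phi\ge(r-\frac12)\Phi'+\frac12a_r^2$. Hence

$$-\frac d{dr}\,\frac{\Phi(r)}{r-1/2}\ge\frac{a_r^2}{2r^2}.$$

Put $c=c_K(y-x)$. Then $\Phi\ge0$ and $\Phi(1)\le c_{2K}(y-x)\le2c$, so integration gives

$$\int_1^\infty a_r^2\,r^{-2}dr\le8c. \tag{14}$$

For $\alpha<1/2$, the Cauchy–Schwarz inequality now yields $\int_1^\infty a_r\,r^{\alpha-2}dr\le\sqrt{8c/(1-2\alpha)}$.

For the second term of $\kappa$, it suffices to bound $\int_1^\infty a_r\,r^{-3/2}dr$. Let $\delta=|y-x|$, so that $a_r\le\min(\delta,2rr_+)$. If $\delta\le r_-$, then $c=\delta^2/2$ and the integral is at most $2\delta$.

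Otherwise, $r_-\delta/2\le c\le r_+\delta$. Set $r_1=c/r_+^2$ and $r_2=\delta^2/c$. The ranges $r\le r_1$ and $r\ge r_2$ contribute at most $4\sqrt c$ and $2\sqrt c$. By (14), the range between them contributes at most $\sqrt{8c\log(r_2/r_1)}$, and $r_2/r_1\le4r_+^2/r_-^2$. ∎

**Lemma 11.** *From transport to the LSI.*

Suppose that $f(K/2)\ge0.99$, and that $\mathcal T_K(g)\le\tau(1+KL(g,f))$ for all $g$, with $\tau\ge1$. Then $T(X)$ satisfies the LSI with constant $C\kappa\tau$.

*Proof.* Let $v$ be smooth, with bounded gradient, and bounded between two positive constants. Put $u=v\circ T$. Take a ball $B'\supset K$, and normalize $v$ so that $g=u^2f\,1_{B'}$ is a density. Write

$$H=KL(g,f),\qquad\mathcal E=\int_{B'}|\nabla v(T(x))|^2f(x)\,dx .$$

Apply (F5) to a mollification of $c_K$ plus a small multiple of $|\cdot|^2$. All supports are bounded, so this gives a coupling of $Y\sim g$ and $Z\sim f_{K/2}$ with $\mathbb Ec_K(Y-Z)\le2\tau(1+H)$.

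Let $Y_t=(1-t)Y+tZ$, which stays in $B'$. Then

$$\mathbb E\log u^2(Y_t)\le KL(Y_t,f)\le(1-t)H+t .$$

The first inequality is $KL(Y_t,g)\ge0$. The second uses (F5), the convexity of $\phi_f$, and $KL(f_{K/2},f)\le1$.

Since $\mathbb E\log u^2(Y)=H$, we can subtract, divide by $t$ and let $t\to0$. By (12) and dominated convergence,

$$H-1\le C\,\mathbb E\left[\frac{|\nabla v|}{v}(T(Y))\sqrt{\kappa\,c_K(Y-Z)}\right]\le C\sqrt{\kappa\tau\,\mathcal E\,(1+H)} .$$

Thus $H\le3+C\kappa\tau\mathcal E$.

Let $B'$ increase to $\mathbb R^d$, and remove the positivity assumption by considering $\sqrt{v^2+\epsilon}$. Under the law of $T(X)$, we obtain

$$\operatorname{Ent}(v^2)\le C\kappa\tau\,\mathbb E|\nabla v|^2+3\,\mathbb Ev^2 ,$$

where $\operatorname{Ent}(v^2)=\mathbb E[v^2\log(v^2/\mathbb Ev^2)]$. Rothaus's lemma states that $\operatorname{Ent}(v^2)\le\operatorname{Ent}((v-\mathbb Ev)^2)+2\operatorname{Var}v$. It allows us to replace $3\,\mathbb Ev^2$ with $5\operatorname{Var}v$. Since $T$ is a contraction, (F1) gives $\operatorname{Var}v\le C\,\mathbb E|\nabla v|^2$.

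The vector $T(X)$ has a density, because $T^{-1}$ is locally Lipschitz. Truncation and mollification therefore extend the inequality to locally Lipschitz $v$. ∎

### A.7 Collecting the bounds

**Theorem 12.** *Full statement.*

Let $f$ be log-concave on $\mathbb R^d$, with mean $0$ and covariance at most $I$.

1. All the conclusions of Theorem 1 hold for a body $K$ which also satisfies
$$f(K/2)\ge0.99,\qquad\|x\|_K\le C|x|/\ell,\qquad\mathbb E\|G\|_K\le C/\sqrt\ell .$$
The bound (3) holds in the stronger form
$$KL(g,f)\le\frac{\Lambda_\alpha}4\,\mathbb E_g\left|(\nabla T)^{-1}(\nabla\phi_f-\nabla\phi_g)\right|^2 .$$
2. For $K=20\sqrt d\,B$ and $0<\alpha\le1/2$, the vector $T(X)$ satisfies the LSI with constant $C\sqrt d$.

*Proof.* For the first part, take the body of Lemma 8, for which $r_+/r_-\le C\sqrt d$. Lemmas 9, 10 and 11 give the first two items of Theorem 1. Applying the LSI to $v=\sqrt{g/f}\circ T^{-1}$ gives the stronger form of (3), and (11) gives (3) itself.

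For the ball, $f(K/2)\ge0.99$ by Markov's inequality, $\kappa=1$, and $c_K(z)\le20\sqrt d\,|z|$. By (F1), the Gibbs inequality and Kantorovich–Rubinstein duality, $W_1(g,f)\le C(1+KL(g,f))$ for every $g$, including $f_{K/2}$. Lemma 11 thus applies with $\tau=C\sqrt d$. ∎

## B Details of the exponential example

Let $f(\theta)=\prod_ie^{-2|\theta_i|}$. Its covariance is $I/2$, and $\mathbb P(|X_i|>t)=e^{-2t}$. Suppose that $Y=T(X)$ satisfies the LSI with constant $\Lambda$. By Herbst's argument, every $1$-Lipschitz $u$ satisfies

$$\mathbb P\left(u(Y)\ge\mathbb Eu(Y)+s\right)\le e^{-s^2/\Lambda}. \tag{15}$$

**Arbitrary maps.** Assume only that $Y=X$ with probability at least $0.99$. For $t=\frac12\log(25d)$, we have $\mathbb P(\max_i|X_i|>t)\ge1-e^{-1/25}>0.03$. Some coordinate therefore has $\mathbb P(|Y_i|>t)\ge1/(50d)$, while $\mathbb P(|Y_i|\le\log2)\ge0.74$. Applying (15) to $\pm|y_i|$ gives

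$$\tfrac12\log(25d/4)\le2\sqrt{\Lambda\log(50d)},$$

so that $\Lambda\ge\ell/C$.

**Balls.** A centered ball of mass at least $0.99$ has radius $R\ge\sqrt d/C$. The map (1) then preserves directions, and $|Y|\ge\min(|X|,R)$. Consider the event

$$\sqrt d\le X_1\le2\sqrt d,\qquad\sum_{i>1}X_i^2\le d .$$

It has probability at least $e^{-2\sqrt d}/C$, and on it $Y_1\ge\sqrt d/C$. By symmetry $\mathbb EY_1=0$, so (15) gives $\Lambda\ge\sqrt d/C$.

**Exponents above $1/2$.** The inequality (13) holds for all $0<\alpha<1$. It shows that $|T(y)|$ grows at least like a positive multiple of $|y|^\alpha$. If $\alpha>1/2$, then $|Y|$ does not have Gaussian tails, and (15) fails for every finite $\Lambda$.
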